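# Overparametrization at Positive Temperature: Risk Exponents and a Cold Posterior Effect in Two-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** With weight decay, the global minimizers of a two-layer ReLU network generalize well however wide the network is. Noisy gradient descent and Bayesian inference, however, target a Gibbs measure at some temperature $T$. We show that width then has a statistical price, and we determine it. Consider Gaussian regression on the unit ball of fixed dimension $d$, with a design density bounded above and below, width $m\ge n$, temperature $T\le1$, and weight decay outside the interpolation regime. Up to logarithmic factors, the optimally tuned worst-case risk over a ball of the variation space is
$$\max\Big\{n^{-\frac{d+3}{2d+3}},\ \min\Big(n^{-1}(nmT)^{\frac d{3d+3}},\ n^{-\frac3{d+3}}\Big)\Big\}.$$
As $mT$ grows, this passes from the minimax rate to the rate of kernel methods. It holds for a single draw and for the ensemble mean, and no data-driven weight decay in the same range improves it. In the same setting we prove a cold posterior effect under a correctly specified likelihood. If the target is any fixed non-affine finite ReLU network and $m\ge n^{1+\epsilon}$, then the Bayes posterior mean loses a power of $n$ against a cold posterior, for every deterministic Gaussian prior scale in that range.

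## 1. Introduction

Neural networks are routinely fitted with far more parameters than observations. For two-layer ReLU networks, Wang and Lin (2021) explained why this need not hurt. Weight decay is a ridge penalty on the parameters but acts as a lasso penalty on the function, and so the risk of a global minimizer has a bound that does not grow with the width. They also showed that random feature models, whose first layer is frozen, suffer from the curse of dimensionality.

Two widely used procedures lie between these extremes. Gradient descent with injected noise equilibrates at a Gibbs measure, and Bayesian learning averages over one. Their first layer is neither optimized nor frozen. In experiments, predictions often improve when this measure is cooled below the Bayesian temperature, which is known as the cold posterior effect (Wenzel et al., 2020). This raises two questions. How much noise can training tolerate before overparametrization stops being harmless? And can overparametrization alone make cooling necessary?

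We observe $Y_i=f^*(X_i)+\varepsilon_i$, $i=1,\dots,n$, with standard Gaussian noise and a design density bounded above and below on the unit ball of $\mathbb R^d$. For a network $g(\theta;\cdot)$ of width $m\ge n$ and a temperature $0<T\le1$, let
$$J_n(\theta;\lambda)=\frac1{2n}\sum_{i=1}^n\big(Y_i-g(\theta;X_i)\big)^2+\frac\lambda2|\theta|^2,\qquad \Pi(d\theta)\propto e^{-nJ_n(\theta;\lambda)/T}\,d\theta. \tag{1.1}$$
This is the invariant law of $d\theta=-\nabla J_n\,dt+\sqrt{2T/n}\,d\mathsf B_t$, where $\mathsf B$ is Brownian motion. At $T=1$ it is the Bayes posterior for independent $N(0,1/(n\lambda))$ weights. As $T\to0$ it concentrates on the global minimizers.

Our first result (Theorem 5.1) identifies the worst-case risk over a ball of the variation space as
$$r=\frac Dn+\min\{\lambda,\,D^{-3/d}\},\qquad D=\max\Big\{1,\ \Big(\frac{mT}{n\lambda^2}\Big)^{\frac d{d+3}},\ \Big(\frac1{n\lambda^2}\Big)^{\frac d3}\Big\}. \tag{1.2}$$
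Up to logarithmic factors, $r$ is a lower bound whenever $D\le n^{1-\eta}$ for a fixed $\eta>0$. It is also an upper bound whenever $D=O(n^{d/(d+3)})$, which covers the optimal tuning.

Formula (1.2) is a quantitative ridge–lasso duality. The two nontrivial entries of $D$ are the degrees of freedom of a ridge estimator and of a lasso, and $D^{-3/d}$ and $\lambda$ are the corresponding squared biases. The network has the larger variance and the smaller bias. The ridge component arises because thermal fluctuations turn idle neurons into random features, which fit noise. Raising $\lambda$ suppresses them, but it also suppresses the learned features.

Optimizing over $\lambda$ with $D\le n^{1-\eta}$ gives three regimes, again up to logarithmic factors (Theorem 5.2).

| Width × temperature | Best worst-case risk |
|---|---|
| $mT\le n^{d/(2d+3)}$ | $n^{-(d+3)/(2d+3)}$, the minimax rate |
| $n^{d/(2d+3)}\le mT\le n^{2d/(d+3)}$ | $n^{-1}(nmT)^{d/(3d+3)}$ |
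| $mT\ge n^{2d/(d+3)}$ | $n^{-3/(d+3)}$, the kernel rate |

The loss is not confined to worst-case targets. Suppose that $m\ge n^{1+\epsilon}$ and that $f^*$ is any fixed non-affine finite network. Then a cold posterior beats the Bayes posterior by a power of $n$, for every deterministic prior scale in the above range (Corollary 5.4).

### 1.1. Related work

For fixed $d$, the minimax rate over the variation ball is $n^{-(d+3)/(2d+3)}$ up to logarithms, and norm-controlled minimizers attain it (Parhi and Nowak, 2023; Yang and Zhou, 2024). Parhi and Nowak also proved the lower bound $n^{-3/(d+3)}$ for linear estimators. These results sharpen those of Wang and Lin (2021) and give the two ends of our table.

Gaussian networks become Gaussian processes as the width tends to infinity with the data fixed (Neal, 1996; Hron et al., 2020). Aitchison (2020) and Pleiss and Cunningham (2021) argued that adaptivity is lost in this limit. Near-minimax posterior upper bounds are known for suitably sized networks (Kong and Kim, 2025) and for overparametrized networks with heavier-tailed priors (Castillo and Egels, 2025; Agapiou, Castillo and Egels, 2026). Coulson and Wells (2026) studied the failure of exact minimaxity for fixed-scale network priors. The closest precedent for our mechanism is the theorem of Castillo, Schmidt-Hieber and van der Vaart (2015) that the full Bayesian lasso posterior can be suboptimal although its mode is not. Our lower bounds concern a nonlinear model and apply even to the posterior mean.

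The cold posterior effect has been attributed to data curation (Aitchison, 2021), data augmentation (Izmailov et al., 2021) and the prior (Fortuin et al., 2022). Corollary 5.4 is a rigorous instance of the last explanation.

Temperatures of order $1/m$ underlie mean-field Langevin dynamics (Mei, Montanari and Nguyen, 2018; Chizat, 2022) and the learnability results of Vaintrob and Hänni (2026). Takakura and Suzuki (2024) analyzed mean-field training as kernel learning by eliminating the output layer, a device we also use. McDonald and Barron (2024) and Tiwary, Jhajharia and Banerjee (2026) showed that width can make sampling easier. We are not aware of earlier matching risk bounds that hold jointly in width, weight decay and temperature.

Our proofs borrow the Gibbs variational principle from PAC-Bayesian analysis (Zhang, 2006), the localization of ReLU units from approximation theory (Makovoz, 1996; Siegel and Xu, 2024), and the identity of Stein (1981).

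### 1.2. Organization of the paper

Section 2 fixes the setting. Section 3 gives the probabilistic estimates, and Section 4 develops the duality at positive temperature. Section 5 states the main theorems, and Section 6 discusses their scope. Proofs are in Appendices A–C.

## 2. Preliminaries

### 2.1. Notations

Let $\mathbb B^d$ be the unit ball of $\mathbb R^d$, and let $\omega$ be the uniform probability measure on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|_2$ for the $L_2$ norm under the design law $\mu$.

The empirical measure $\mu_n$ has inner product $\langle\cdot,\cdot\rangle_n$ and norm $\|\cdot\|_n$. Functions are identified with their vectors of sample values where appropriate, and $f\otimes f$ is the operator $h\mapsto\langle f,h\rangle_nf$ on $\mathbb R^n$.

Put $\ell=\log n$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $d$, the density bounds, and the numbers $R,\eta$ below. **The relation $x\lesssim y$ means $x\le\ell^Cy$.** All statements are for sufficiently large $n$, uniformly in $m$, $T$ and $\lambda$.

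We write $\rho[G]=\int G\,d\rho$ and use the standard inequalities
$$\rho[G]\le \mathrm{KL}(\rho\|\gamma)+\log\gamma[e^G],\qquad \rho(\mathcal A)\le\frac{\mathrm{KL}(\rho\|\gamma)+\log2}{\log(1/\gamma(\mathcal A))}. \tag{2.1}$$

### 2.2. Two-layer ReLU networks and the target function class

Let $\tilde x=(x,1)$ and $\sigma_w(x)=\max\{\langle w,\tilde x\rangle,0\}$. A network of width $m$ is
$$g(\theta;\cdot)=\sum_{k=1}^ma_k\sigma_{w_k},\qquad \theta=(a,W),\quad W=(w_1,\dots,w_m).$$
The variation space $\mathcal G$ consists of the functions $f=\int_{\mathbb S^d}\sigma_u\,d\alpha(u)$ on $\mathbb B^d$, where $\alpha$ is a finite signed measure. The norm $\|f\|_{\mathcal V}$ is the least total variation of such a measure, and $\mathcal G_R$ is the ball of radius $R$. We have $\|f\|_\infty\le\sqrt2\|f\|_{\mathcal V}$ and $\|g(\theta;\cdot)\|_{\mathcal V}\le|a||W|$.

The ensemble mean is $\bar g=\Pi[g(\theta;\cdot)]$. By Jensen's inequality, $\|\bar g-f^*\|_2^2\le\Pi[\|g-f^*\|_2^2]$. We therefore prove upper bounds for a draw and lower bounds for the mean.

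### 2.3. Model and assumptions

Fix $d\ge1$, $R\ge1$ and $0<\eta<3/(d+3)$. The following conditions are in force throughout.

- **(C.1)** $f^*\in\mathcal G_R$.
- **(C.2)** The $X_i$ are independent with law $\mu$ on $\mathbb B^d$, whose density lies between two positive constants.
- **(C.3)** The $\varepsilon_i$ are independent $N(0,1)$ variables, independent of the design.
- **(C.4)** $m\ge n$ and $0<T\le1$.

**Definition 2.1.** A weight decay $\lambda>0$ is *admissible* if $D$ in (1.2) satisfies $D\le n^{1-\eta}$.

Since $\eta$ is arbitrary, this excludes only values so small that the degrees of freedom approach $n$. At $T=1$, a prior with weight variance $s^2$ has output variance of order $ms^4$. Every prior with $ms^4=O(1)$ is admissible for large $n$. By homogeneity, different variances in the two layers reduce to a common variance.

We abbreviate
$$\tau=T/n,\qquad\kappa=mT/n,\qquad B=D^{(d+3)/d},\qquad\xi=(nD^{3/d})^{-1/2}.$$
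The definition of $D$ and the arithmetic–geometric mean inequality give
$$\kappa\le\lambda^2B,\qquad\xi\le\min\{\lambda,r,n^{-1/2}\},\qquad\xi^2B=D/n. \tag{2.2}$$
If $D>1$, then $\kappa=\lambda^2B$ or $\xi=\lambda$. In particular,
$$D>1\ \text{ and }\ \kappa>D/n\quad\Longrightarrow\quad\kappa=\lambda^2B. \tag{2.3}$$

## 3. Approximation and noise bounds

A *scale* is a number $t=2^{-j}$, $j\ge0$, with $t^{-d}\le n^{1-\eta/2}$. For each scale, partition $\mathbb B^d$ into the Voronoi cells of a maximal $t$-separated subset. Let $V_t$ be the space of functions that are affine on each cell, so that $\dim V_t\le Ct^{-d}$. Let $Q_t$ and $P_t$ be the orthogonal projections onto $V_t$ in $L_2(\mu)$ and $L_2(\mu_n)$, respectively. For $u\in\mathbb S^d$, put
$$e_u=\sigma_u-Q_t\sigma_u,\qquad\Omega(u,t)=\{x\in\mathbb B^d:|\langle u,\tilde x\rangle|\le t\}.$$

**Lemma 3.1.** With probability at least $1-n^{-20}$, the design is *regular*, meaning that the following hold.

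(i) $\mu_n(\Omega(u,t))\le Ct$ for all $u\in\mathbb S^d$ and $t\ge\ell/n$.

(ii) For all scales $t$, all $v\in V_t$ and all $u\in\mathbb S^d$,
$$\|e_u\|_2^2+\|e_u\|_n^2\le Ct^3,\qquad \tfrac12\|v\|_2^2\le\|v\|_n^2\le2\|v\|_2^2,$$
$$\|P_te_u\|_n^2\le Ct^{3-d}\ell/n,\qquad|(\mu_n-\mu)[f^*e_u]|\le C\sqrt{t^3\ell/n}.$$

(iii) $\|h\|_2^2\le2\|h\|_n^2+C\ell^3\|h\|_{\mathcal V}^2/n$ for all $h\in\mathcal G$.

(iv) For $j\le n^{1-\eta/2}$, the $j$th largest eigenvalue of $\Gamma=\int\sigma_u\otimes\sigma_u\,d\omega(u)$ is at least $cj^{-(d+3)/d}$.

**Lemma 3.2.** Given a regular design, with probability at least $1-n^{-20}$ the sample is *regular* in the following sense. First, $|\langle\varepsilon,f^*\rangle_n|\le C\|f^*\|_n\sqrt{\ell/n}$. Second, for all admissible $\lambda$ and all $h\in\mathcal G$,
$$|\langle\varepsilon,h\rangle_n|\le\ell^{C_q}\sqrt{D/n}\,\min\{\|h\|_n,\|h\|_2\}+\ell^{-q}\xi\|h\|_{\mathcal V}, \tag{3.1}$$
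$$|\langle f^*,h\rangle_n|\le C\|h\|_2+\xi\|h\|_{\mathcal V}, \tag{3.2}$$
$$|\langle P_t\varepsilon,h\rangle_n|\lesssim\sqrt{D/n}\,\big(\|h\|_2+\xi\|h\|_{\mathcal V}\big). \tag{3.3}$$
In (3.1), $q\ge0$ is any fixed number and $n$ is large depending on $q$. In (3.3), $t$ is the largest scale with $t^3\le D^{-3/d}/\ell$.

The next lemma shows that random neurons fit noise except on a very unlikely event. For $K\succeq0$, write $S(K)=K(I+K)^{-1}$.

**Lemma 3.3.** Fix a regular design. For independent $z_j\sim N(0,I_{d+1})$, put
$$K_{k,M}=k^{-1}M^{(d+3)/d}\sum_{j\le k}\sigma_{z_j}\otimes\sigma_{z_j}.$$

(a) If $1\le M\le\min\{k,n^{1-\eta}\}$, then $\mathbb P_z\{\operatorname{tr}S(K_{k,M})<cM\}\le e^{-ck}$.

(b) With probability at least $1-n^{-20}$ over $\varepsilon$,
$$\mathbb P_z\{\langle\varepsilon,S(K_{k,M})\varepsilon\rangle_n<cM/n\}\le e^{-cM}$$
for all $M\in[\ell^2,n^{1-\eta}]$ and all $k=\lfloor m/L\rfloor$ with integer $1\le L\le n^\eta/2$.

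## 4. Ridge–lasso duality at positive temperature

### 4.1. Reduction to the ridge

Given $W$, let $\hat a$ minimize $\|Y-g((a,W);\cdot)\|_n^2+\lambda|a|^2$, and let $h_W$ be the resulting function. Define
$$K_W=\lambda^{-1}\sum_k\sigma_{w_k}\otimes\sigma_{w_k},\qquad S_W=S(K_W),\qquad B_W=|W|^2/\lambda,$$
$$U(W)=\|h_W-f^*\|_n^2+\lambda|\hat a|^2,\qquad \mathcal E(W)=U(W)-2\langle\varepsilon,h_W-f^*\rangle_n,$$
and $\Delta(W)=\log\det(I+K_W)$. Thus $\mathcal E(W)+\|\varepsilon\|_n^2$ is the minimum of the ridge criterion.

Under $\Pi$, the conditional law of $a$ given $W$ is $N(\hat a,\tau(\hat\Sigma+\lambda I)^{-1})$, where $\hat\Sigma_{jk}=\langle\sigma_{w_j},\sigma_{w_k}\rangle_n$. Let $\gamma$ give $W$ independent $N(0,\tau/\lambda)$ entries. Integrating out $a$ shows that $W$ has marginal law
$$\pi(dW)\propto\exp\{-\mathcal E(W)/(2\tau)-\Delta(W)/2\}\,\gamma(dW),$$
and that $\bar g=\pi[h_W]$.

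For a law $\rho$ of finite relative entropy, put $\mathcal H(\rho)=\tau\,\mathrm{KL}(\rho\|\gamma)$. The free energy satisfies
$$\mathcal F(\rho):=\rho[\mathcal E+\tau\Delta]+2\mathcal H(\rho)=\mathcal F(\pi)+2\tau\,\mathrm{KL}(\rho\|\pi). \tag{4.1}$$
We write $A=\pi[\lambda|\hat a|^2]$ and $H=\mathcal H(\pi)$.

### 4.2. Entropy as a lasso penalty

At zero temperature, the penalty on the first layer controls the variation norm. At positive temperature, relative entropy takes over this role, up to a thermal term.

**Lemma 4.1.** Every $\rho$ satisfies $\rho[B_W]\le(4\mathcal H(\rho)+C\kappa)/\lambda^2$. Consequently,
$$\xi^2\rho[B_W]\le4\mathcal H(\rho)+CD/n,\qquad\|\bar g\|_{\mathcal V}^2\le CA\,(H/\lambda^2+B). \tag{4.2}$$

We also need a localized version, which measures the cost of forming a kink. Fix a ball in $\mathbb B^d$ with center $x_0$ and radius $2\varrho$, and orthonormal coordinates $y=(y_1,y')$ centered at $x_0$. Let $\chi$ be smooth and supported in $(-1,1)$, with $\chi^{(d)}(0)=1$. Let $\psi$ be a smooth probability density supported in $\{|y'|\le\varrho\}$, omitted if $d=1$. For $0<t\le\varrho$, define
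$$\Lambda_t(h)=t^{-1/2}\int h(x)\,\chi^{(d+2)}(y_1/t)\,\psi(y')\,dx.$$

**Lemma 4.2.** The functional $\Lambda_t$ vanishes on affine functions, and $\Lambda_t((y_1-s)_+)=t^{3/2}\chi^{(d)}(s/t)$. With constants that also depend on $\varrho$,
$$|\Lambda_t(h)|\le C\|h\|_2,\qquad\Lambda_t(\bar g)^2\le Ct^3A\,(H/\lambda^2+Bt^d). \tag{4.3}$$

The factor $t^d$ is the fraction of random neurons that are aligned with the kink.

### 4.3. Norm control via the free energy

**Proposition 4.3.** Let $r_0=\min\{r,\ D/n+\|f^*\|_n^2\}$. On a regular sample, every admissible $\lambda$ and every $\rho$ of finite relative entropy satisfy
$$\rho[U]+\mathcal H(\rho)\le\ell^Cr_0+4\tau\,\mathrm{KL}(\rho\|\pi).$$
In particular, $A+H\lesssim r_0$.

## 5. Generalization rates

**Theorem 5.1.** Under (C.1)–(C.4), every admissible $\lambda$ satisfies
$$r\ \lesssim\ \sup_{f^*\in\mathcal G_R}\mathbb E\|\bar g-f^*\|_2^2\ \le\ \sup_{f^*\in\mathcal G_R}\mathbb E\,\Pi\big[\|g-f^*\|_2^2\big]\ \lesssim\ \Big(1+\frac Bn\Big)r.$$
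In particular, both risks equal $r$ up to logarithmic factors when $D=O(n^{d/(d+3)})$.

For $mT\le1$ and $\lambda=\sqrt{\ell/n}$, we get $r\asymp\sqrt{\ell/n}$, the rate of Wang and Lin (2021). For $T=1$ and the customary prior scaling $ms^4\asymp1$, we get $r\asymp n^{-3/(d+3)}$. The customary Bayesian network thus suffers from the curse of dimensionality at every width $m\ge n$.

To describe the best tuning, put
$$r_*=\max\Big\{n^{-\frac{d+3}{2d+3}},\ \min\Big(n^{-1}(nmT)^{\frac d{3d+3}},\ n^{-\frac3{d+3}}\Big)\Big\},\qquad\lambda_*=\max\{r_*,\sqrt{mT}/n\}.$$

**Theorem 5.2.** Assume (C.1)–(C.4).

(a) The value $\lambda_*$ is admissible, and it gives $\sup_{f^*\in\mathcal G_R}\mathbb E\,\Pi[\|g-f^*\|_2^2]\lesssim r_*$.

(b) There is a network $f^*\in\mathcal G_1$ with three neurons, depending on $n$ and $mT$, such that with probability at least $1-1/n$,
$$\inf_{\lambda\text{ admissible}}\|\bar g-f^*\|_2^2\ \gtrsim\ r_*.$$

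The infimum in (b) is inside the event. The bound therefore covers every rule for choosing an admissible $\lambda$, including cross-validation, marginal likelihood, and an oracle that knows $f^*$.

After rescaling $\theta$ by $\sqrt m$, the measure $\Pi$ is the equilibrium of the $m$-particle mean-field Langevin dynamics with entropy coefficient $\kappa$. For every $m\ge n\max\{1,\kappa\}$, Theorem 5.2 shows that this equilibrium can attain the minimax exponent with admissible weight decay exactly when $\kappa\le n^{-(d+3)/(2d+3)+o(1)}$.

### 5.1. Suboptimality of the Bayes posterior at a fixed target

The hard target in Theorem 5.2 changes with $n$. The next bound holds at each fixed target that has a kink.

**Theorem 5.3.** Assume (C.1)–(C.4) and $mT\ge n$. Let $f^*$ be a fixed finite ReLU network that is not affine on $\mathbb B^d$. For $n$ large depending on $f^*$, every deterministic admissible $\lambda$ satisfies
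$$\mathbb E\|\bar g-f^*\|_2^2\ \gtrsim\ \frac Dn+\min\{\lambda^2,D^{-3/d}\}\ \ge\ \min\Big\{n^{-1}(mT)^{\frac d{2d+3}},\ n^{-\frac3{d+3}}\Big\}.$$

**Corollary 5.4.** Let $f^*$ be as in Theorem 5.3, and let $m\ge n^{1+\epsilon}$ for a fixed $\epsilon>0$. Write $\bar g^{\rm Bayes}_\lambda$ for the mean at $T=1$. Write $\bar g^{\rm cold}$ for the mean at $T=n^{d/(2d+3)}/m$ and $\lambda=n^{-(d+3)/(2d+3)}$. If $\delta<\frac d{2d+3}\min\{\epsilon,\frac d{d+3}\}$, then for large $n$,
$$\inf_{\lambda\text{ admissible at }T=1}\mathbb E\|\bar g^{\rm Bayes}_\lambda-f^*\|_2^2\ \ge\ n^{\delta}\,\mathbb E\|\bar g^{\rm cold}-f^*\|_2^2.$$

This follows by dividing the bound of Theorem 5.3 by that of Theorem 5.2(a). The likelihood is correct here, and the target belongs to the model. With a frozen first layer, the mean would not depend on $T$ at all, so the effect is due to feature learning.

## 6. Discussion

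In this model, width and temperature affect the optimally tuned worst-case risk exponent only through their product. Overparametrization is harmless for the minimizer because its temperature is zero. At positive temperature, the same objective interpolates between an optimal nonlinear estimator and a random feature method.

The results concern the equilibrium measure and say nothing about the time needed to reach it. The dimension is fixed, and the logarithmic factors are not optimized. We do not treat the interpolation regime, and the two sides of Theorem 5.1 differ when $D$ is polynomially larger than $n^{d/(d+3)}$. Theorem 5.3 is a lower bound only. The exact exponent at a fixed target, and the analogue of (1.2) for deeper networks, are not determined here.

## Appendix A: Approximation and noise results

**Proof of Lemma 3.1.** Bounds that are uniform in $u$ are proved on an $n^{-10}$-net of $\mathbb S^d$ by a union bound. They extend to all $u$ because $\langle u,\tilde x\rangle$ and $e_u$ are $C$-Lipschitz in $u$ in the supremum norm.

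(i) Write $u=(v,v_0)$. If $|v|\ge1/2$, then $\Omega(u,t)$ lies in a slab of width $4t$. Otherwise $|\langle u,\tilde x\rangle|>1/3$ on $\mathbb B^d$. Hence $\mu(\Omega(u,t))\le Ct$, and Bernstein's inequality at dyadic $t$ gives (i).

(ii) Each cell has diameter at most $2t$ and contains a ball of radius $t/4$. On a cell, affine functions therefore satisfy $\sup v^2\le Ct^{-d}\int v^2d\mu$. It follows that $Q_t$ is bounded in the supremum norm on each cell. It also follows that $V_t$ has an orthonormal basis $(\phi_j)$ whose members are supported on single cells and bounded by $Ct^{-d/2}$.

The function $e_u$ vanishes on cells where $\langle u,\tilde x\rangle$ does not change sign. The other cells lie in $\Omega(u,2t)$. There are at most $Ct^{1-d}$ of them, and $|e_u|\le Ct$ on each. This proves the first bound.

Bernstein's inequality gives $|\langle\phi_j,\phi_k\rangle_n-\delta_{jk}|\le C\sqrt{t^{-d}\ell/n}=o(1)$. The Gram matrix has diagonal blocks of size $d+1$, so the second bound follows.

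The variable $\phi_je_u(X)$ has mean zero, variance at most $Ct^2$, and absolute value at most $Ct^{1-d/2}$. Thus $|\langle\phi_j,e_u\rangle_n|\le Ct\sqrt{\ell/n}$. Summing squares over the $Ct^{1-d}$ relevant indices gives the third bound. The fourth is Bernstein's inequality for $f^*e_u$, which has variance at most $Ct^3$ and is bounded by $Ct$.

(iii) We use Theorem 1 of Srebro, Sridharan and Tewari (2010). For a bounded, smooth, nonnegative loss and a class with worst-case Rademacher complexity $\mathfrak R_n$, it implies that, with probability $1-\delta$ and uniformly over the class,
$$\text{risk}\le2\cdot\text{empirical risk}+C\{\ell^3\mathfrak R_n^2+\log(1/\delta)/n\}.$$
Apply this to $\mathcal G_1$ with squared loss and zero labels. The contraction inequality gives $\mathfrak R_n\le C/\sqrt n$, and homogeneity gives (iii).

(iv) The operator $q\mapsto\int q(u)\max\{\langle u,\cdot\rangle,0\}\,d\omega(u)$ multiplies spherical harmonics of even degree $k$ by a number of modulus at least $c(1+k)^{-(d+3)/2}$ (Bach, 2017, Appendix D). Let $\mathsf Y_1,\dots,\mathsf Y_J$ be an orthonormal basis of the even harmonics of degree at most $2N$, so that $J\asymp N^d$. Put $p_i(x)=|\tilde x|\,\mathsf Y_i(\tilde x/|\tilde x|)$. Then
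$$\Gamma\succeq cN^{-(d+3)}\sum_ip_i\otimes p_i,\qquad J\le\sum_ip_i^2\le2J,$$
the latter by the addition formula.

The matrix $G=(\langle p_i,p_k\rangle_n)$ has trace at least $J$. Its expectation has bounded norm, because $\tilde X/|\tilde X|$ has a bounded density with respect to $\omega$. The matrix Chernoff inequality (Tropp, 2012) then gives $\|G\|\le C$ for all $N$ with $J\le n/\ell$. Hence at least $J/(2C)$ eigenvalues of $G$ are at least $1/2$. Choose the least $N\ge1$ with $J\ge2Cj$. ∎

**Proof of Lemma 3.2.** Gaussian tail bounds, Lemma 3.1(ii) and the same net give the first assertion. They also give, for all scales and all $u$,
$$\|P_t\varepsilon\|_n^2\le Ct^{-d}\ell/n,\qquad|\langle\varepsilon,e_u\rangle_n|\le C\sqrt{t^3\ell/n},\qquad|\langle\varepsilon,P_te_u\rangle_n|\le C\sqrt{t^{-d}\ell/n}\,\sqrt{t^3\ell/n}.$$
For $h=\int\sigma_u\,d\alpha$ we have $h-Q_th=\int e_u\,d\alpha$, and so
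$$\langle\varepsilon,h\rangle_n=\langle P_t\varepsilon,Q_th\rangle_n+\int\langle\varepsilon,e_u\rangle_n\,d\alpha=\langle P_t\varepsilon,h\rangle_n+\int\langle\varepsilon,(I-P_t)e_u\rangle_n\,d\alpha.$$
Also $\|Q_th\|_n\le\sqrt2\|h\|_2$. Admissibility allows a scale with $t^3\asymp D^{-3/d}\ell^{-2q-2}$, and this choice proves (3.1).

For (3.2), take this scale with $q=0$ in
$$\langle f^*,h\rangle_n=\langle f^*,Q_th\rangle_n+\mu[f^*(h-Q_th)]+\int(\mu_n-\mu)[f^*e_u]\,d\alpha.$$
For (3.3), use $\langle P_t\varepsilon,h\rangle_n=\langle P_t\varepsilon,Q_th\rangle_n+\int\langle\varepsilon,P_te_u\rangle_n\,d\alpha$. ∎

**Proof of Lemma 3.3.** (a) Choose a scale with $M\le t^{-d}<2^dM$. The span of the leading $\lceil M\rceil+\dim V_t$ eigenvectors of $\Gamma$ contains an $\lceil M\rceil$-dimensional subspace orthogonal to $V_t$. Let $P'$ be the projection onto this subspace. By Lemma 3.1,
$$P'\Gamma P'\succeq cM^{-(d+3)/d}P',\qquad\|P'\sigma_u\|_n^2\le CM^{-3/d}.$$
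Put
$$\varphi_j=(M^{(d+3)/d}/k)^{1/2}\,1\{|z_j|\ge1\}\,P'\sigma_{z_j/|z_j|},\qquad K'=\sum_j\varphi_j\otimes\varphi_j,\qquad Z=\operatorname{tr}S(K').$$
Since $K'\preceq P'K_{k,M}P'$, eigenvalue interlacing gives $\operatorname{tr}S(K_{k,M})\ge Z$. Moreover, $\|\varphi_j\|_n^2\le CM/k\le C$ and $\mathbb E\,\varphi_j\otimes\varphi_j\succeq(c/k)P'$.

Let $K'_{-j}$ omit the $j$th summand. The Sherman–Morrison formula gives $Z=\sum_jx_j/(1+x_j)$, where $x_j=\langle\varphi_j,(I+K'_{-j})^{-1}\varphi_j\rangle_n\le C$. By independence,
$$\mathbb EZ\ge\frac ck\sum_j\mathbb E\operatorname{tr}\{P'(I+K'_{-j})^{-1}\}\ge c(M-\mathbb EZ).$$
Hence $\mathbb EZ\ge cM$. Changing one $z_j$ changes $Z$ by at most $CM/k$, because $x/(1+x)$ is increasing and 1-Lipschitz. The bounded differences inequality proves (a).

(b) For a fixed $S$ with $0\preceq S\preceq I$, Lemma 1 of Laurent and Massart (2000) gives
$$\mathbb P_\varepsilon\{n\langle\varepsilon,S\varepsilon\rangle_n<\tfrac12\operatorname{tr}S\}\le e^{-\operatorname{tr}S/16}.$$
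By (a), the event in (b) thus has joint probability at most $2e^{-2c'M}$ for some $c'>0$. By Markov's inequality, its conditional probability given $\varepsilon$ exceeds $e^{-c'M}$ with probability at most $2e^{-c'M}$. Take a union bound over $L$ and integer $M$, and use that $S(K_{k,M})$ increases with $M$. ∎

## Appendix B: Properties of the Gibbs measure

**Proof of Lemma 4.1.** Apply (2.1) to $G=\lambda|W|^2/(4\tau)$, for which $\gamma[e^G]=2^{m(d+1)/2}$. This gives the first claim. The bounds (4.2) follow from (2.2), the inequality $\|h_W\|_{\mathcal V}^2\le\lambda|\hat a|^2B_W$, and Cauchy–Schwarz. ∎

**Proof of Lemma 4.2.** Integration by parts shows that $\Lambda_t$ annihilates affine functions, and Cauchy–Schwarz gives $|\Lambda_t(h)|\le C\|h\|_2$.

Write $\langle w,\tilde x\rangle=v_1y_1+\langle v',y'\rangle+v_0$. Two integrations by parts in $y_1$ give
$$F(w):=\Lambda_t(\sigma_w)=t^{3/2}|v_1|\int\chi^{(d)}\Big(-\frac{\langle v',y'\rangle+v_0}{tv_1}\Big)\psi(y')\,dy',$$
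with $F(w)=0$ if $v_1=0$. This yields the stated value at $(y_1-s)_+$, and the bound $F(w)^2\le C_0t^3|w|^2$.

Let $|w|=1$ and $\delta=|(v',v_0)|$. If $\delta>3t$ and $F(w)\ne0$, then $|v_0|\le t+|v'|$, and so $|v'|\ge\delta/3$. Integrating by parts $d$ times in the direction $v'$ gives $|F(w)|\le Ct^{3/2}(t/\delta)^d$. Since $\omega(\delta\le s)\le Cs^d$, we obtain $\omega[F^2]\le Ct^{3+d}$.

For a standard Gaussian $z$, put $G(z)=F(z)^2/(4C_0t^3)\le|z|^2/4$. The length and direction of $z$ are independent, so
$$\mathbb Ee^{G}\le1+\mathbb E\big[Ge^{|z|^2/4}\big]\le1+Ct^d.$$
Applying (2.1) to $\sum_kG(\sqrt{\lambda/\tau}\,w_k)$ gives $\pi[\sum_kF(w_k)^2]\le Ct^3(H+\kappa t^d)/\lambda$. Finally, $\Lambda_t(\bar g)=\pi[\sum_k\hat a_kF(w_k)]$, so Cauchy–Schwarz and (2.2) prove (4.3). ∎

**Proof of Proposition 4.3.**

*Step 1: a lower bound on $\mathcal F$.* Apply (3.1) with $q=1$ to $h_W-f^*$ and use $\xi\le r$. Alternatively, apply it to $h_W$ and use the bound on $\langle\varepsilon,f^*\rangle_n$. The better of the two estimates gives
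$$2\langle\varepsilon,h_W-f^*\rangle_n\le\tfrac14U+2\ell^{-1}\xi\|h_W\|_{\mathcal V}+\ell^Cr_0.$$
Now $2\xi\|h_W\|_{\mathcal V}\le U+\xi^2B_W$ and $\Delta\ge0$. By (4.2),
$$\mathcal F(\rho)\ge\tfrac12\rho[U]+\mathcal H(\rho)-\ell^Cr_0.$$
In view of (4.1), it remains to find one law $\rho$ with $\mathcal F(\rho)\lesssim r_0$.

*Step 2: the determinant.* Take a scale with $t^{-d}\asymp D$. We have $\operatorname{tr}K_W\le2B_W$ and $\operatorname{tr}\{(I-P_t)K_W\}\le Ct^3B_W$. Hadamard's inequality in an orthonormal basis adapted to $P_t$ gives
$$\Delta\le CD\log(1+2B_W)+CD^{-3/d}B_W.$$
Jensen's inequality and (2.2) now yield
$$\tau\rho[\Delta]\le\begin{cases}CT\ell D/n&\text{if }\rho[B_W]\le CB,\\ C\ell r&\text{if }\rho[B_W]\le C(B+1/\lambda).\end{cases}\tag{B.1}$$

*Step 3: the zero network.* Take $\rho=\gamma$ and bound $\mathcal E$ by evaluating the ridge criterion at $a=0$. This gives $\mathcal F(\gamma)\le2\|f^*\|_n^2+C\ell D/n$.

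It remains to achieve $\mathcal F(\rho)\lesssim r$. Let $g_W$ be a network with first layer $W$ and output weights $a(W)$, and suppose that $\|\rho[g_W]\|_{\mathcal V}\le C$. Applying (3.1) to $\rho[g_W]-f^*$ gives
$$\rho[\mathcal E]\le2\rho\big[\|g_W-f^*\|_n^2\big]+\rho[\lambda|a|^2]+\ell^Cr. \tag{B.2}$$
Write $f^*=\int\sigma_u\,d\alpha$, where $\alpha$ has total variation $R'\le R$.

*Step 4: the ridge trial, for $D^{-3/d}\le\lambda$ or $B>n$.* In this case $D^{-3/d}\le r$. If $D=1$, Step 3 suffices. Otherwise let $\rho$ have independent $N(0,\lambda B/m)$ entries. If $\kappa=\lambda^2B$, then $\rho=\gamma$. If not, then $\lambda=\xi$ and $\rho$ has larger variance than $\gamma$, so $\mathcal H(\rho)\le C\lambda^2B=CD/n$.

Put $t=D^{-1/d}$ and $\mathcal C(u)=\{u'\in\mathbb S^d:|u'-u|\le t\}$. This cap has measure $\omega_t\ge c/D$ and barycenter $c_tu$, with $1/2\le c_t\le1$. Define
$$q(u)=\frac{\alpha(\mathcal C(u))}{c_t\omega_t},\qquad \tilde f=\int q(u)\sigma_u\,d\omega(u).$$
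Then $\omega[|q|]\le2R$ and $\omega[q^2]\le CD$.

The average of $c_t^{-1}\sigma_{u'}$ over $u'\in\mathcal C(u)$ equals $\sigma_u$ outside $\Omega(u,2t)$, and differs from it by at most $Ct$ inside. Lemma 3.1(i) therefore gives $\|\tilde f-f^*\|_n^2\le CD^{-3/d}$.

Take $a_k=q(w_k/|w_k|)/(m\,\rho[|w_1|])$. Then $\rho[g_W]=\tilde f$, and
$$\rho\big[\|g_W-\tilde f\|_n^2\big]\le CD/m\le CD/n,\qquad\rho[\lambda|a|^2]\le CD/B=CD^{-3/d}.$$
By (B.1) and (B.2), $\mathcal F(\rho)\lesssim r$.

*Step 5: the lasso trial, for $\lambda<D^{-3/d}$ and $B\le n$.* Now $\lambda\le r$. By (2.2), $1/n\le\lambda<1$ and $\tau=\kappa/m\le\lambda^2$.

Let $N=\lceil1/\lambda\rceil\le m$. Sampling from $|\alpha|/R'$ gives directions $u_k$ and signs $s_k$ with
$$\Big\|f^*-\frac{R'}N\sum_{k\le N}s_k\sigma_{u_k}\Big\|_n^2\le\frac{2R^2}N.$$
Under $\rho$, let the neurons be independent. For $k\le N$, let $w_k$ be Gaussian with mean $u_k/\sqrt N$ and covariance $\tau(n\lambda)^{-1}I$, and put $a_k=s_kR'/\sqrt N$. For $k>N$, let $w_k$ follow its law under $\gamma$, and put $a_k=0$. Then
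$$\rho\big[\|g_W-f^*\|_n^2\big]\le C\lambda+\frac{CN\tau}{n\lambda}\le C\lambda,\qquad\lambda|a|^2\le R^2\lambda,\qquad\mathcal H(\rho)\le\frac\lambda2+C\tau N\ell\le C\ell\lambda.$$
Also $\|\rho[g_W]\|_{\mathcal V}\le C$ and $\rho[B_W]\le C(B+1/\lambda)$. Again (B.1) and (B.2) give $\mathcal F(\rho)\lesssim r$. ∎

## Appendix C: Generalization results

**Proof of the upper bound in Theorem 5.1.** Work first on a regular sample, and put $Z=U+\xi^2B_W$. Proposition 4.3 and (4.2) give $\rho[Z]\le\ell^Cr+C\tau\,\mathrm{KL}(\rho\|\pi)$. Taking $\rho=\pi(\cdot\mid Z>z)$ shows that
$$\pi(Z>z)\le\exp\{-(z-\ell^Cr)/(C\tau)\}.$$
Since $\tau\le r$, it follows that $\pi[Z^2]\lesssim r^2$. As $\|h_W\|_{\mathcal V}\le Z/\xi$, Lemma 3.1(iii) gives
$$\pi\big[\|h_W-f^*\|_2^2\big]\lesssim r+r^2D^{3/d}.$$

Let $\Sigma$ be the population counterpart of $\hat\Sigma$. Given $W$, the mean of $\|g-h_W\|_2^2$ is $\tau\operatorname{tr}\{\Sigma(\hat\Sigma+\lambda I)^{-1}\}$. Lemma 3.1(iii) implies
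$$\Sigma+\lambda I\preceq(2+C\ell^3B_W/n)(\hat\Sigma+\lambda I).$$
Splitting $L_2(\mu)$ into $V_t$ and its complement, with $t^{-d}\asymp D$, gives
$$\operatorname{tr}\{\Sigma(\Sigma+\lambda I)^{-1}\}\le\dim V_t+\lambda^{-1}\sum_k\|(I-Q_t)\sigma_{w_k}\|_2^2\le C(D+nZ).$$
The conditional mean of $\|g-h_W\|_2^2$ is thus at most $C(1+\ell^3D^{3/d}Z)(D/n+Z)$. Since $rD^{3/d}\le1+B/n$, we conclude that $\Pi[\|g-f^*\|_2^2]\lesssim r(1+B/n)$ on regular samples.

On an arbitrary sample, $\lambda|\hat a|^2\le\|Y\|_n^2$. The inequality $\mathcal F(\pi)\le\mathcal F(\gamma)$ gives $2H\le\|Y\|_n^2+CB$. Both $B$ and $\lambda^{-2}$ are at most $n^4$, so Lemma 4.1 yields
$$\Pi[\|g\|_2^2]\le2(1+\|Y\|_n^2)\,\pi[B_W]\le Cn^8(1+\|Y\|_n^4).$$
Irregular samples have probability at most $2n^{-20}$. By Cauchy–Schwarz they contribute $O(n^{-2})$ to the risk. ∎

For the lower bounds, consider the three-neuron network
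$$f_t(x)=\tfrac16\{(x_1+t)_+-2(x_1)_++(x_1-t)_+\}=\tfrac16(t-|x_1|)_+,$$
which belongs to $\mathcal G_1$ for $t\le1/2$.

**Proposition C.1.** There is a constant $C_*$ with the following property. Let $n^{-3/10}\le t\le1/2$ and $f^*=f_t$. With probability at least $1-1/n$, every admissible $\lambda$ with $r\ge\ell^{C_*}t^3$ satisfies $\|\bar g-f_t\|_2^2\ge ct^3$.

**Proof.** Work on a regular sample for which Lemma 3.3(b) holds. Then $\|f_t\|_2^2$, $\|f_t\|_n^2$ and $|\langle\varepsilon,f_t\rangle_n|$ are at most $Ct^3$. Let $p\ge1$ be a constant, to be fixed at the end of the first case.

*Case 1: $D/n\ge\ell^pt^3$.* We show that the ensemble fits noise. Here $D\ge n^{1/10}$ and $r_0\le2D/n$. By Proposition 4.3 and (4.2),
$$A+H+\xi\|\bar g\|_{\mathcal V}\lesssim D/n. \tag{C.1}$$
Insert $\|g-f_t\|_n^2\le2\|g\|_n^2+2\|f_t\|_n^2$ in the ridge criterion and minimize over $a$. This gives
$$\mathcal E(W)\le Ct^3-\tfrac12\langle\varepsilon,S_W\varepsilon\rangle_n. \tag{C.2}$$
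We claim that, for a constant $C_1$ independent of $p$,
$$\pi[\mathcal E]\le Ct^3-\ell^{-C_1}D/n. \tag{C.3}$$

Suppose first that $T\le\ell^{-2}$. For a small constant $\zeta>0$, put $M=\max\{\zeta D,(\kappa/\lambda^2)^{d/(d+3)}\}$. Let $\rho$ have independent $N(0,\lambda M^{(d+3)/d}/m)$ entries, so that $K_W$ is distributed as $K_{m,M}$.

Either $\rho=\gamma$, or else $M=\zeta D$ and $\lambda=\xi$. In both cases $\mathcal H(\rho)\le C\zeta^{3/d}M/n$. By (4.1), (B.1), (C.2) and Lemma 3.3(b),
$$\pi[\mathcal E]\le\mathcal F(\pi)\le\mathcal F(\rho)\le Ct^3-\frac{cM}n+\frac{CD}{n\ell}+\frac{C\zeta^{3/d}M}n.$$
A sufficiently small $\zeta$ gives (C.3).

Suppose next that $T>\ell^{-2}$. Then $\kappa>D/n$, so $\kappa=\lambda^2B$ by (2.3). Also $\mathrm{KL}(\pi\|\gamma)=H/\tau\le\ell^{C_2}D$.

Form $L=\lceil\ell^{(C_2+1)(d+3)/3}\rceil$ disjoint groups of $k=\lfloor m/L\rfloor$ neurons. Under $\gamma$, their contributions to $K_W$ are independent copies of $K_{k,M}$, where $M=D(k/m)^{d/(d+3)}$. The map $S$ is operator monotone, so Lemma 3.3(b) gives
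$$\gamma\{\langle\varepsilon,S_W\varepsilon\rangle_n<cM/n\}\le e^{-cLM}\le\exp(-c\,\ell^{C_2+1}D).$$
By (2.1), this event has $\pi$-probability at most $1/2$. Now (C.2) gives (C.3).

Since $U\ge0$, we have $2\langle\varepsilon,\bar g-f_t\rangle_n\ge-\pi[\mathcal E]$. For $p\ge C_1+1$, it follows that $\langle\varepsilon,\bar g\rangle_n\ge\ell^{-C_1}D/(4n)$.

Apply (3.1) to $\bar g$. By the bound on $\xi\|\bar g\|_{\mathcal V}$ above, a large $q$ makes the last term of (3.1) negligible. Hence $\|\bar g\|_2^2\ge\ell^{-C_3}D/n$, with $C_3$ independent of $p$. Fix $p=\max\{C_1,C_3\}+1$. Then $\|\bar g\|_2^2\ge\ell t^3$, and so $\|\bar g-f_t\|_2^2\ge t^3$.

*Case 2: $D/n<\ell^pt^3$.* We show that the ensemble misses the signal. Proposition 4.3 gives $A+H\le s:=\ell^{C_4}t^3$ for some $C_4\ge p$. Take $C_*=C_4+2$. The hypothesis on $r$ then forces $\min\{\lambda,D^{-3/d}\}\ge\ell s$.

Use Lemma 4.2 with $x_0=0$, $y=x$ and $\varrho=1/2$. We have $\Lambda_t(f_t)=-t^{3/2}/3$, whereas
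$$\Lambda_t(\bar g)^2\le Ct^3\big\{(s/\lambda)^2+(sD^{3/d})^{(d+3)/3}\big\}=o(t^3).$$
Therefore $\|\bar g-f_t\|_2\ge c|\Lambda_t(\bar g-f_t)|\ge ct^{3/2}$. ∎

**Proof of Theorem 5.2 and of the lower bound in Theorem 5.1.** We first check that $r\ge r_*$ for every $\lambda$. We always have $D\le nr$. If $r\ge D^{-3/d}$, this gives $r\ge n^{-3/(d+3)}\ge r_*$. Otherwise $r\ge\lambda$, and so
$$nr\ge(nr^2)^{-d/3},\qquad nr\ge(\kappa/r^2)^{d/(d+3)}.$$
These inequalities are equivalent to $r\ge n^{-(d+3)/(2d+3)}$ and $nr\ge(nmT)^{d/(3d+3)}$, respectively. Thus $n^{-4/5}\le r_*\le r$, and $r\le2$ for admissible $\lambda$.

Proposition C.1 with $t^3=\ell^{-C_*}r$ now proves the lower bound in Theorem 5.1. With $t^3=\ell^{-C_*}r_*$, it proves Theorem 5.2(b).

For (a), suppose first that $r_*<n^{-3/(d+3)}$. The same two equivalences show that $\lambda=r_*$ gives $D\le nr_*$. Hence $r\le2r_*$ and $B\le n$. By (2.2), $\kappa\le nr_*^2$, so $\lambda_*=r_*$.

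In the remaining case, $mT\ge n^{2d/(d+3)}$ and $\lambda_*=\sqrt{mT}/n$. This gives $D=n^{d/(d+3)}$, and again $r\le2r_*$ and $B\le n$. In both cases $\lambda_*$ is admissible, and the upper bound of Theorem 5.1 applies. ∎

**Proof of Theorem 5.3.** Constants may now depend on $f^*$. Put $r_1=D/n+\min\{\lambda^2,D^{-3/d}\}$, so that $D\le nr_1$.

If $r_1\ge D^{-3/d}$, then $r_1\ge n^{-3/(d+3)}$. Otherwise $r_1\ge\lambda^2$, and $(nr_1)^{(d+3)/d}\ge\kappa/r_1$ gives $nr_1\ge(mT)^{d/(2d+3)}$. This proves the second inequality of the theorem, and shows that $r_1\ge n^{-4/5}$. Let $p$ be a large constant, fixed in the first case below.

*Case 1: $D/n\le\ell^{-p}r_1$.* Put $t^3=\ell^{-p}r_1$. Then
$$D/n\le t^3\le2\ell^{-p}\min\{\lambda^2,D^{-3/d}\}.$$
On a regular sample, Proposition 4.3 gives $A+H\lesssim\min\{\lambda,D^{-3/d}\}$. The implied constants in this case do not depend on $p$.

Since $f^*$ is a finite network and is not affine, some hyperplane meeting the open ball carries a nonzero jump of its gradient. Choose an interior point $x_0$ on this hyperplane and on no other kink hyperplane. Near $x_0$, in suitable orthonormal coordinates, $f^*$ is an affine function plus $\beta(y_1)_+$ with $\beta\ne0$. For a small fixed $\varrho$, we therefore have $\Lambda_t(f^*)=\beta t^{3/2}$.

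Suppose that $\|\bar g-f^*\|_2\le c_0t^{3/2}$, where $c_0$ is small enough to force $|\Lambda_t(\bar g)|\ge|\beta|t^{3/2}/2$. By (4.3),
$$1\lesssim AH/\lambda^2+ABt^d\lesssim A/\lambda+Dt^d. \tag{C.4}$$
The ridge normal equations give $\lambda|\hat a|^2=\langle Y-h_W,h_W\rangle_n$. Averaging under $\pi$ and dropping the term $-\pi[\|h_W-f^*\|_n^2]$ yields
$$A\le\langle\varepsilon,\bar g\rangle_n+\langle f^*,f^*-\bar g\rangle_n.$$
We have $\xi\le n^{-1/2}\le t^{3/2}$, and (4.2) gives $\xi\|\bar g\|_{\mathcal V}\lesssim\xi+\sqrt{D/n}\le2t^{3/2}$. Hence (3.1) and (3.2) imply $A\lesssim t^{3/2}$.

Now (C.4) reads $1\lesssim\ell^{-p/2}+\ell^{-pd/3}$, which is false for large $p$. Fix such a $p$. Then $\|\bar g-f^*\|_2^2\ge c_0^2t^3\gtrsim r_1$ on every regular sample.

*Case 2: $D/n>\ell^{-p}r_1$.* Here $D\ge n^{1/10}$, and so $r\le n^{-c}$. Since $\kappa\ge1$, (2.3) gives $\kappa=\lambda^2B$. Fix a regular design, and let $P=P_t$ be the projection in (3.3).

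Differentiating (1.1) shows that the map $Y\mapsto(\bar g(X_i))_i$ has Jacobian $T^{-1}\operatorname{Cov}_\Pi\big((g(X_i))_i\big)$. The conditional covariance given $W$ is $TS_W$, so the Jacobian dominates $\pi[S_W]$. The map and its Jacobian grow at most polynomially in $Y$, because $\|h_W\|_n\le\|Y\|_n$. Gaussian integration by parts therefore gives
$$\mathbb E_\varepsilon\langle P\varepsilon,\bar g-f^*\rangle_n\ge n^{-1}\,\mathbb E_\varepsilon\,\pi[\operatorname{tr}(PS_W)]. \tag{C.5}$$

On a regular sample, $A+H\le n^{-c}$. Thus $\mathrm{KL}(\pi\|\gamma)=mH/\kappa=o(m)$, and $\pi[B_W]\le CB$ by Lemma 4.1. Lemma 3.3(a) with $(k,M)=(m,D)$, combined with (2.1), gives $\pi[\operatorname{tr}S_W]\ge cD$. On the other hand,
$$\pi[\operatorname{tr}\{(I-P)S_W\}]\le\pi[\operatorname{tr}\{(I-P)K_W\}]\le Ct^3B\le CD/\ell.$$
Since $\operatorname{tr}(PS_W)\ge0$ on every sample, the right side of (C.5) is at least $cD/n$.

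Irregular samples contribute $O(n^{-10})$ to the left side, by Cauchy–Schwarz and $\|\bar g\|_n\le\|Y\|_n$. On regular samples, (4.2) and (2.2) give
$$\xi\|\bar g-f^*\|_{\mathcal V}\le C\big(\sqrt A+B^{-1/2}\big)\sqrt{D/n}\le n^{-c}\sqrt{D/n}.$$
Inserting (3.3) in (C.5) yields
$$cD/n\le\ell^C\sqrt{D/n}\ \mathbb E_\varepsilon\|\bar g-f^*\|_2+o(D/n).$$
Hence $\mathbb E_\varepsilon\|\bar g-f^*\|_2^2\gtrsim D/n\gtrsim r_1$. Averaging over regular designs completes the proof. ∎
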